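# The price of not knowing which random effects to project out of a linear mixed-effects model

Claude

*Autonomous unpublished manuscript*

**Abstract** Projecting each cluster off its random-effects design gives estimates of the fixed effects that are valid whatever the random effects are. It needs, however, more observations per cluster than there are candidate random effects. We determine what this guarantee costs when $n$ clusters of size $m$ have $q$ candidates, of which an unknown $k$ are active, and $s$ of $p$ fixed effects are nonzero. For normal errors and independent standard normal covariates, the minimax risk for a fixed effect, given the design, is asymptotically
$$\frac{\sigma^2}{nm}\Big(1+\frac{2k^2\log q}{m}\Big),$$
provided that $q\to\infty$, $k/m\to0$, $\log k=o(\log q)$ and $s\log(2p)+k\log q=o(\sqrt{nm})$. In this regime the oracle risk is attainable if and only if $m\gg k^2\log q$, however many clusters are observed. The upper bound allows any random-effects design, as long as each fixed-effect covariate has a normal component independent of the other covariates. With more data it also gives the optimal order of the selection threshold under fourth moments of the errors. For well-conditioned sub-Gaussian designs, sub-Gaussian errors and polynomially many clusters, a polynomial-time estimate has negligible bias when $m$ exceeds $(s+k)^2\log^2(p+q)$ by a power of $m$. When $m$ is below $k^2$ by a power of $k$ and $n\ge q^5$, the planted clique hypothesis rules out the minimax rate in polynomial time.

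**Keywords** Linear mixed-effects models · Orthogonality · Fixed effects selection · Minimax risk · Correlated random effects

## 1 Introduction

Consider $n$ clusters of $m$ observations each, generated by
$$y_i=x_i\beta+z_ib_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The designs $x_i$ and $z_i$ are $m\times p$ and $m\times q$, and $z_{ij}$ is the $j$th column of $z_i$. The errors are i.i.d. with mean zero and variance $\sigma^2$, and are independent of the design. At most $s\ge1$ components of $\beta$ are nonzero. The random effects $b_1,\dots,b_n$ vanish outside a common unknown set $S$ of at most $k\ge1$ coordinates, and are otherwise arbitrary. Let $\Theta$ be the set of all such $(\beta,b_1,\dots,b_n)$, and put $N=nm$.

Selection in (1) is usually based on a penalized likelihood, as in Bondell et al. (2010) and Fan and Li (2012). Wu et al. (2017), building on Wu and Zhu (2010), instead project $y_i$ onto the orthogonal complement of the columns of $z_i$. Their estimate of $\beta$ then does not depend on the $b_i$ at all. The random effects may be large, non-normal or related to the covariates. The last possibility is the reason for the same transformation in panel data analysis (Mundlak 1978; Chamberlain 1992).

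The projection leaves nothing when $z_i$ has rank $m$, and Wu et al. left the case of diverging dimension open. Later work on high-dimensional mixed models gives up their guarantee. Bradic et al. (2020), Li et al. (2022) and Yue et al. (2024) work with random effects that are centred given the design, and the error bounds involve their covariance. Chen, Wang and Yu (2026) avoid the restriction $m>q$ through moment equations that rest on the same kind of assumption.

This leaves a basic question: how accurately can the fixed effects be estimated and selected, uniformly over the random effects, when we do not know which ones to remove? Selecting the random effects by least squares and then projecting is not the answer. An effect too weak to be selected can bias the result by order $n^{-1/4}$ (Proposition 1).

We do not select $S$. We compute an orthogonalized estimate for every small working model and take a minimum of maxima of these estimates. The results are as follows.

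- For normal errors and a standard normal design, we obtain the minimax risk displayed in the abstract, with its constant, under the growth conditions given there. Its order is obtained under the weaker requirements that $m/k$ stay above 2 by a fixed margin and $q\ge k^4$. For $m\le2k$ the fixed effects are not identified.
- The upper bound needs no eigenvalue condition on $z_i$, and no sparsity in the dependence between $x_i$ and $z_i$. It needs only that each fixed-effect covariate have an independent normal component.
- For such designs, fixed effects of order $\sigma\{(\log p+k^2\log q/m)/N\}^{1/2}$ can be selected exactly. Fourth moments of the errors suffice if $N$ is large enough. For the standard normal design, the order cannot be improved.
- The scale $m\approx k^2$ also governs computation. Section 3 gives a polynomial-time estimate above it, for light-tailed errors and regular designs. Below it, a lower bound holds for $n\ge q^5$ under the planted clique hypothesis.

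Several earlier ideas are used. The set $\Theta$ is a union of linear spaces. Linear functionals on unions of convex sets were studied by Cai and Low (2004), and the min–max combination of pairwise linear estimates is due to Juditsky and Nemirovski (2020). Their general bounds pay the logarithm of the number of sets. For $p=1$ this gives a risk of order $\sigma^2k\log q/N$, which misses the factor $k/m$ and the range where the oracle risk is attained. The term $k^2\log q$ comes from a hidden copy of the problem of estimating the sum of a sparse vector (Collier et al. 2017).

If the $b_i$ were all equal, (1) would be a sparse regression. There, under standard design conditions, $k$ nuisance coefficients do not affect the parametric rate once $k\log q=o(\sqrt N)$ (Zhang and Zhang 2014; Javanmard and Montanari 2014; Cai and Guo 2017). Our price is paid inside this very regime. For a single regression, a related separation between design-independent and design-dependent signals is studied by Chen, Li, Tian and Zhu (2026).

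Section 2 presents the estimate and its optimality. Section 3 treats computation, and Section 4 contains some discussion. The conditions and all proofs are in the Appendix.

## 2 Methodology development

### 2.1 Min–max orthogonalization

Stack the clusters to obtain $Y,\varepsilon\in\mathbb R^N$ and the fixed-effect columns $X_1,\dots,X_p$. We describe the estimate of $\beta_1$; the other coordinates are treated alike. The Euclidean norm is written $|\cdot|$.

A working model is a pair $J=(A,T)$ with $A\subset\{2,\dots,p\}$ and $T\subset\{1,\dots,q\}$. Unions are taken componentwise. Let $\mathcal J_r$ be the set of models with $|A|\le rs$ and $|T|\le rk$. Let $\mathcal W_J\subset\mathbb R^N$ be spanned by the $X_l$, $l\in A$, together with the vectors equal to $z_{ij}$ in cluster $i$ and zero elsewhere, for $i\le n$ and $j\in T$. Write $P_J$ for the projection onto $\mathcal W_J^\perp$.

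Call a family of weights $(a_J)_{J\in\mathcal J_2}$, computed from the design, *admissible* if
$$a_J^\top X_1=1,\qquad a_J\perp\mathcal W_J .$$
For example, $a_J=P_JX_1/|P_JX_1|^2$ gives the orthogonalized least squares estimate in model $J$. Define
$$\hat\beta_1=\min_{J\in\mathcal J_1}\ \max_{J'\in\mathcal J_1}\ a_{J\cup J'}^\top Y. \tag{2}$$

Its risk depends on how little the weights move from one model to another. Abbreviate $a_{(\emptyset,T)}$ to $a_T$, and put
$$V=\max_{J\in\mathcal J_2}|a_J|,\qquad \delta_1=\max_{|T|,|U|\le k}|a_{T\cup U}-a_T|,$$
$$\delta_2=\max_{(A,T)\in\mathcal J_2}|a_{(A,T)}-a_T|,\qquad \delta_3=\max_{|T|\le2k}\|a_T\|_\infty .$$
With $H_1=\log\{2(q+1)^k\}$ and $H=\log\{2N(q+1)^{2k}(p+1)^{2s}\}$, let
$$B=\delta_1\sqrt{2H_1}+\delta_2\sqrt{2H}+\kappa H(\delta_2+\delta_3).$$
We take $\kappa=0$ for normal errors and $\kappa=N^{1/4}$ otherwise.

**Theorem 1** *Fix any design and any admissible weights. Let $J_0=(\mathrm{supp}(\beta)\setminus\{1\},S)$. For every parameter in $\Theta$ and every value of $\varepsilon$,*
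$$\min_{J\in\mathcal J_1}a_{J_0\cup J}^\top\varepsilon\ \le\ \hat\beta_1-\beta_1\ \le\ \max_{J\in\mathcal J_1}a_{J_0\cup J}^\top\varepsilon. \tag{3}$$
*If the errors are normal, then $\sup_\Theta E(\hat\beta_1-\beta_1)^2\le\sigma^2(V^2+B^2)$.*

Thus $\hat\beta_1$ always lies between two estimates from which the true random effects have been removed exactly. From now on we use admissible weights that minimize
$$\eta V^2+B^2, \tag{4}$$
with $\eta=1$ for estimation and $\eta=\log p$ for selection. This convex criterion uses the design and the bounds $s$ and $k$, but neither $Y$ nor $\sigma$.

### 2.2 The minimax risk

Let $\mathcal D$ denote the design. For normal errors define
$$R(\mathcal D)=\inf_{\tilde\beta_1}\sup_\Theta E\{(\tilde\beta_1-\beta_1)^2\mid\mathcal D\},\qquad R^*=\frac{\sigma^2}{N}\Big(1+\frac{2k^2\log q}{m}\Big).$$
The conditions below are stated fully in the Appendix. In brief, (C1) says that each $X_l$ has a normal component, with variance at least one, that is independent of the other covariates. Condition (C2) requires $q\to\infty$, $m/k$ above 2 by a fixed margin, and $H^2=o(N)$. Condition (C3) specifies the standard normal design with $q\ge k^4$, and implies (C1).

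**Theorem 2** *Assume that the errors are normal and that (C2) holds.*

*(a) Under (C1), the estimate (2) with $\eta=1$ satisfies*
$$\sup_\Theta E\{(\hat\beta_1-\beta_1)^2\mid\mathcal D\}\le\{1+C\sqrt{k/m}+o_P(1)\}R^*.$$

*(b) Under (C3), $R(\mathcal D)\ge\{1/20-o_P(1)\}R^*$.*

*(c) Under (C3), if also $k/m\to0$ and $\log k=o(\log q)$, then $R(\mathcal D)/R^*\to1$ in probability.*

In the setting of (c), an oracle who knows $J_0$ and orthogonalizes has risk $\{1+o_P(1)\}\sigma^2/N$. So the oracle can be matched exactly when $k^2\log q/m\to0$, a condition that does not involve $n$.

The least favourable random effects are simple. Each active slope $b_{ij}$ is a small multiple of $z_{ij}^\top x_{i1}/|z_{ij}|^2$, the within-cluster regression coefficient of the first fixed-effect covariate on $z_{ij}$. These effects are i.i.d. over clusters and have mean zero.

The next result explains the requirement $m>2k$, and shows that best subset selection cannot replace (2).

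**Proposition 1** *Let the design entries and the errors be independent standard normal variables.*

*(a) If $m\le2k\le q$, then $R(\mathcal D)=\infty$ almost surely.*

*(b) Let $p=k=1$, fix $m\ge3$ and $q\ge2$, and let $\check\beta$ be the least squares estimate over $\Theta$. Take $\beta=0$, $S=\{1\}$ and $b_{i1}=n^{-1/4}z_{i1}^\top x_i/|z_{i1}|^2$. Then*
$$\liminf_{n\to\infty}P\{|\check\beta|\ge n^{-1/4}/(2m)\}>0 .$$

### 2.3 Selection of fixed effects

Put
$$r_n^2=\frac1N\Big(\log p+\frac{k^2\log q}{m}\Big).$$
Condition (C4) allows either normal errors, or errors with a finite fourth moment together with $H^6=o(N)$.

**Theorem 3** *Assume (C2) and $p\to\infty$.*

*(a) Under (C1) and (C4), there is a constant $C_0$ such that the estimates (2) with $\eta=\log p$ satisfy*
$$\sup_\Theta P\Big(\max_{l\le p}|\hat\beta_l-\beta_l|>C_0\sigma r_n\,\Big|\,\mathcal D\Big)=o_P(1).$$
*Hence $\{l:|\hat\beta_l|>C_0\sigma r_n\}$ recovers the support of $\beta$, uniformly over the random effects, when all nonzero $|\beta_l|$ exceed $2C_0\sigma r_n$.*

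*(b) Under (C3) and normal errors, there is $c_0>0$ with the following property. Over the parameters whose nonzero $|\beta_l|$ are all at least $c_0\sigma r_n$, every selector has maximal conditional error probability at least $1/2-o_P(1)$.*

## 3 Computation

### 3.1 A polynomial-time estimate for large clusters

Computing (2) requires an enumeration of models. For large clusters we can instead remove the bias one order at a time.

Put $w_i=(x_i,z_i)$, $\theta_i=(\beta^\top,b_i^\top)^\top$, $d=p+q$, $k_*=s+k$, $L=\log(dN)$ and $\mu=K\sqrt{L/m}$, where $K$ is a constant. Following Javanmard and Montanari (2014), let $u_{ij}\in\mathbb R^m$ be the shortest vector such that
$$\Gamma_{i,jl}=u_{ij}^\top w_{il}-1\{j=l\}\quad\text{satisfies}\quad|\Gamma_{i,jl}|\le\mu\quad\text{for all }l\le d .$$
Fix an integer $\ell\ge2$ and put $\lambda=\sigma\{2K(\ell+2)L/m\}^{1/2}$. For a path $\pi=(j_0,\dots,j_t)$ of indices in $\{1,\dots,d\}$, said to have length $t$, define
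$$\omega_i(\pi)=\frac1n\prod_{v=1}^t\Gamma_{i,j_{v-1}j_v}.$$
Define thresholds by $e_\ell=4\lambda\mu^\ell$ and $e_t=\lambda\mu^t/\sqrt n+2k_*e_{t+1}$ for $t<\ell$.

*Step 1.* In each cluster compute a Dantzig-type estimate (Candès and Tao 2007): $\hat\theta_i$ minimizes $\|\theta\|_1$ subject to $\max_j|u_{ij}^\top(y_i-w_i\theta)|\le\lambda$.

*Step 2.* For each path of length $\ell$, set $\tilde\theta(\pi)=\sum_i\omega_i(\pi)\hat\theta_{ij_\ell}$.

*Step 3.* For $t=\ell-1,\dots,0$ and each path of length $t$, set
$$\tilde\theta(\pi)=\sum_i\omega_i(\pi)u_{ij_t}^\top y_i-\sum_{j=1}^d\tilde\theta(\pi,j)\,1\{|\tilde\theta(\pi,j)|>e_{t+1}\}.$$

*Step 4.* For $l\le p$, return $\tilde\beta_l=\tilde\theta(l)$, the value at the path of length zero.

**Theorem 4** *Assume (C5), which requires sub-Gaussian errors with a known scale and $|u_{ij}|^2\le K/m$. Suppose that $m\to\infty$, $n\le m^{A_0}$ and $k_*L\le m^{1/2-\zeta}$ for fixed $A_0,\zeta>0$. Take $\ell=1+\lceil A_0/(2\zeta)\rceil$. Then the procedure runs in polynomial time. With probability tending to one, simultaneously for all parameters in $\Theta$,*
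$$\max_{l\le p}\Big|\tilde\beta_l-\beta_l-\frac1n\sum_{i=1}^nu_{il}^\top\varepsilon_i\Big|\le\frac{C\sigma\,m^{-\zeta}}{\sqrt N}.$$

Suppose, for example, that the rows of the $w_i$ are i.i.d. sub-Gaussian, and that their second moment matrix $\Sigma$ has eigenvalues bounded away from zero and infinity. Bernstein's inequality shows that, with probability tending to one, the columns of $w_i\Sigma^{-1}/m$ are feasible for all $i$ when $K$ is large. It then gives $|u_{il}|^2\le\{1+o(1)\}(\Sigma^{-1})_{ll}/m$. For normal errors the leading term in Theorem 4 is therefore normal, with variance at most $\{1+o(1)\}\sigma^2(\Sigma^{-1})_{ll}/N$. For the standard normal design this is the oracle variance.

### 3.2 A lower bound for smaller clusters

The *planted clique hypothesis* concerns an Erdős–Rényi graph on $q$ vertices with edge probability $1/2$. It states that, for fixed $0<\gamma<1/2$, no randomized polynomial-time test detects a randomly planted clique of size $\lfloor q^\gamma\rfloor$ with the sum of its error probabilities below $1/3$ for all large $q$. We count arithmetic operations and draws of normal variables at unit cost; see Ma and Wu (2015) on discretization.

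**Theorem 5** *Assume the planted clique hypothesis. Let $p=1$, and let the design entries and errors be independent standard normal variables. Fix $0<\gamma\le1/4$, $0<\zeta<1$ and $A_0\ge5$, and suppose that*
$$k=\lfloor q^\gamma\rfloor,\qquad 3k\le m\le k^{2-\zeta},\qquad q^5\le n\le q^{A_0}.$$
*There is $c>0$ such that no randomized polynomial-time estimate $\tilde\beta$ satisfies*
$$\sup_\Theta P\Big(|\tilde\beta-\beta|>\frac{c\,k^2}{m\sqrt{N\log q}}\,\Big|\,\mathcal D\Big)\le\frac1{10}$$
*with probability tending to one over the design.*

Theorem 2 applies in this range and gives the minimax error $k\{\log q/(mN)\}^{1/2}$, up to constants. The bound in Theorem 5 is larger by a factor of order at least $k^{\zeta/2}/\log q$.

## 4 Discussion

The guarantee that makes orthogonalization attractive survives when the candidate random effects far outnumber the observations in a cluster. Under the conditions of Theorem 2(c), it costs the factor $1+2k^2\log q/m$ in risk. Larger clusters reduce this factor, while additional clusters do not.

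The lower bounds use random effects that depend on the covariates, so they do not apply to an analyst who can assume independence. We have not tried to recover $S$, which is impossible without a lower bound on the size of the active effects. The exact constant is open when $m/k$ stays bounded, and so is the order of the risk when $m/k\to2$. The running time in Theorem 4 is polynomial but may have a large exponent, and we make no claim about numerical performance.

## 5 Appendix

The following conditions are used. Throughout, $K$ is a fixed constant, and $c,C$ are positive constants that do not depend on the dimensions.

**(C1)** For each $l$, given all the other covariates, $X_l\sim N(f_l,\nu_l^2I_N)$ with $\nu_l\ge1$. The vector $f_l$ is any function of the other covariates, and $P(\max_l|f_l|^2\le KN)\to1$. Neither $f_l$ nor $\nu_l$ is known.

**(C2)** $q\to\infty$, $m\ge(2+1/K)k$ and $H^2=o(N)$.

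**(C3)** All entries of the $x_i$ and $z_i$ are independent $N(0,1)$, and $q\ge k^4$.

**(C4)** The errors divided by $\sigma$ have a fixed law. Either this law is normal, or it has a finite fourth moment and $H^6=o(N)$.

**(C5)** The design is fixed, and the vectors $u_{ij}$ exist and satisfy $|u_{ij}|^2\le K/m$. Each error has moment generating function at most $\exp(\sigma^2t^2/2)$, where $\sigma$ now denotes a known bound.

***Proof of Theorem 1*** For every $J\in\mathcal J_1$, the vector $Y-X_1\beta_1-\varepsilon$ lies in $\mathcal W_{J_0\cup J}$. Hence $a_{J_0\cup J}^\top Y=\beta_1+a_{J_0\cup J}^\top\varepsilon$. Taking $J=J_0$ in the minimum in (2) gives the upper bound in (3). Taking $J'=J_0$ in each maximum gives the lower bound.

It follows from (3) that
$$|\hat\beta_1-\beta_1-a_S^\top\varepsilon|\le\max_{|U|\le k}|(a_{S\cup U}-a_S)^\top\varepsilon|+\max_{(A,T)\in\mathcal J_2}|(a_{(A,T)}-a_T)^\top\varepsilon|. \tag{5}$$
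The two maxima have at most $e^{H_1}/2$ and $e^H/2$ terms. For normal errors their expectations are therefore at most $\sigma\delta_1\sqrt{2H_1}$ and $\sigma\delta_2\sqrt{2H}$. Since $Ea_S^\top\varepsilon=0$, the bias is at most $\sigma B$ in absolute value.

As a minimum of maxima of $V$-Lipschitz functions, $\hat\beta_1$ is $V$-Lipschitz in $\varepsilon$. The Gaussian Poincaré inequality bounds its variance by $\sigma^2V^2$. □

**Lemma 1** *Assume (C1) and (C2). Let $\kappa=0$, or let $\kappa=N^{1/4}$ and $H^6=o(N)$. With probability tending to one, every coordinate has admissible weights with*
$$V^2\le\frac{1+C\sqrt{k/m}+o(1)}{N},\qquad B\le\{1+C\sqrt{k/m}+o(1)\}\sqrt{\frac{2k^2\log q}{mN}}+o(N^{-1/2}).$$

*Proof* Consider the first coordinate and condition on the other covariates, with $|f_1|^2\le KN$. Weights for $X_1$ are obtained from weights for $X_1/\nu_1$ by dividing by $\nu_1\ge1$. So we may assume that $X_1=f_1+\xi$ with $\xi\sim N(0,I_N)$. Put
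$$D_J=X_1^\top P_J\xi,\qquad a_J=P_J\xi/D_J .$$
These weights are admissible. They involve the unobserved $\xi$, which is harmless because only their existence is asserted.

For a fixed projection $P$ of rank $\varrho$, Gaussian concentration gives, with probability at least $1-e^{-4H}$,
$$\big||P\xi|-\sqrt\varrho\big|\le C\sqrt H,\qquad|f_1^\top P\xi|\le C\sqrt{NH},\qquad\|P\xi\|_\infty\le C\sqrt H. \tag{6}$$
In particular, $X_1^\top P\xi=\varrho+O(\sqrt{NH})$. Apply (6) to all the projections $P_J$, $P_{(\emptyset,T)}-P_{(\emptyset,T\cup U)}$ and $P_{(\emptyset,T)}-P_{(A,T)}$ that occur in the definitions of $V$, $\delta_1$ and $\delta_2$. There are at most $3e^H$ of them. Since $p\le e^H$, the union bound also covers all coordinates.

The rank of $P_J$ is at least $N-2nk-2s$. Thus $D_J\ge N\{1-2k/m-o(1)\}\ge cN$ and $|P_J\xi|^2=\{1+o(1)\}D_J$. This proves the bound on $V$, and gives $\delta_3\le C\sqrt H/N$.

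For nested models $J\subset J'$, let $P=P_J-P_{J'}$ have rank $\varrho$. Then
$$a_{J'}-a_J=-\frac{P\xi}{D_J}+\frac{X_1^\top P\xi}{D_JD_{J'}}P_{J'}\xi,$$
and (6) yields
$$|a_{J'}-a_J|\le\frac{\sqrt\varrho}{D_J}+\frac{C\varrho}{N^{3/2}}+\frac{C\sqrt H}{N}.$$
For $\delta_1$ we have $\varrho\le nk$, and for $\delta_2$ we have $\varrho\le2s\le CH$. Therefore
$$\delta_1\le\{1+C\sqrt{k/m}+o(1)\}\frac{\sqrt{nk}}N+\frac{C\sqrt H}N,\qquad\delta_2\le\frac{C\sqrt H}N.$$
Since $H_1=\{1+o(1)\}k\log q$, the first term in $\delta_1$ gives the main term in $B$. The remaining terms total at most $C(H+\kappa H^{3/2})/N=o(N^{-1/2})$. □

For the lower bounds, write $x_{i1}$ for the first column of $x_i$, and put
$$\Pi_{ij}=z_{ij}z_{ij}^\top/|z_{ij}|^2,\qquad M_{ij}=m\Pi_{ij}-I_m .$$
For a standard normal design these matrices are independent. For every fixed $v\in\mathbb R^m$,
$$EM_{ij}=0,\quad|M_{ij}v|^2=m(m-2)|\Pi_{ij}v|^2+|v|^2,\quad E|M_{ij}v|^2=(m-1)|v|^2,\quad E|M_{ij}v|^4\le Cm^2|v|^4. \tag{7}$$

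**Lemma 2** *Assume (C2), (C3), standard normal errors and $\liminf k^2\log q/m>0$. Let $\alpha=1/20$; if $\log k=o(\log q)$, any fixed $\alpha\in(0,1)$ may be used. Put*
$$\tau^2=\frac{2\alpha k^2\log q}{N(m-1)}.$$
*For each design there is a prior on the random effects, with $|S|=k$, such that the conditional law of $Y$ under $\beta=(\tau,0,\dots,0)^\top$ is within $o_P(1)$ of $N(0,I_N)$ in total variation.*

*Proof* We first note that
$$\frac n{\log q}=\frac{N}{(k\log q)^2}\cdot\frac{k^2\log q}m\to\infty .$$
Let $\rho=\tau/k$, and let $h_j\in\mathbb R^N$ have blocks $-\rho M_{ij}x_{i1}$. Take $k$ disjoint groups of $G=\lfloor q/k\rfloor$ indices. Form $S$ by drawing one index uniformly from each group, independently. For $j\in S$ set
$$b_{ij}=-\rho m\,z_{ij}^\top x_{i1}/|z_{ij}|^2 .$$
Then $Y=\sum_{j\in S}h_j+\varepsilon$.

Given the design, the $k$ summands are independent, and convolution does not increase total variation. So the distance to be bounded is at most the sum of the $k$ distances obtained from one group at a time. These are identically distributed. It therefore suffices to show that $kE|\Lambda-1|\to0$, where
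$$\Lambda=\frac1G\sum_{j=1}^G\Lambda_j,\qquad\Lambda_j=\exp(h_j^\top\varepsilon-|h_j|^2/2).$$
The expectation is over the design and an independent $\varepsilon\sim N(0,I_N)$. Given $(X_1,\varepsilon)$, the $\Lambda_j$ are i.i.d. Let $\bar\Lambda$ be their conditional mean. We bound $\Lambda-\bar\Lambda$ and $\bar\Lambda-1$ in turn.

Fix $\alpha'\in(\alpha,1)$, and let $\mathcal E_j=\{|h_j|^2\le2\alpha'\log q\}$. By (7), $|h_j|^2$ has mean $2\alpha\log q$. It is a sum of $n$ i.i.d. terms whose sub-exponential norms are bounded by a constant times their mean. Hence $E\Lambda_j1_{\mathcal E_j^c}=P(\mathcal E_j^c)\le e^{-cn}$. For $1<r\le2$, integration over $\varepsilon$ gives $E\Lambda_j^r1_{\mathcal E_j}\le q^{\alpha'r(r-1)}$.

The inequality of von Bahr and Esseen (1965) states that $E|\sum U_j|^r\le2\sum E|U_j|^r$ for independent centred $U_j$. Applying it conditionally to the truncated variables gives
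$$E|\Lambda-\bar\Lambda|\le CG^{-(r-1)/r}q^{\alpha'(r-1)}+2e^{-cn}. \tag{8}$$
Here $ke^{-cn}\to0$. If $\alpha=1/20$, take $\alpha'=1/16$ and $r=2$. Since $k\le q^{1/4}$, the first term in (8) multiplied by $k$ is $O(q^{-1/16})$. If $\log k=o(\log q)$, take $r<1/\alpha'$. The same product is then $q^{-(r-1)(1/r-\alpha')+o(1)}\to0$.

Next,
$$E(\bar\Lambda-1)^2=E\exp(h_1^\top h_2)-1=(Ee^{\rho^2W})^n-1,\qquad W=x_{11}^\top M_{11}M_{12}x_{11}.$$
By (7), $EW=0$. Put $v_j=z_{1j}/|z_{1j}|$ and $g_j=v_j^\top x_{11}$, so that each $g_j$ is standard normal. Then
$$W=m^2g_1g_2\,v_1^\top v_2-mg_1^2-mg_2^2+|x_{11}|^2 .$$
Hölder's inequality gives $EW^4\le Cm^6$. Also $|W|\le2m^2(g_1^2+g_2^2)+|x_{11}|^2$ and $\rho^2m^2=O(\log q/n)\to0$, so $Ee^{2\rho^2|W|}\le C$. From $e^t\le1+t+t^2e^{|t|}$ and the Cauchy–Schwarz inequality, we obtain $Ee^{\rho^2W}\le1+C\rho^4m^3$.

Finally, $n\rho^4m^3=O(\log^2q/N)$. Thus $kE|\bar\Lambda-1|\le Ck\log q/\sqrt N\to0$ by (C2). □

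***Proof of Theorem 2*** The minimizer of (4) has a criterion value no larger than that of the weights in Lemma 1. Part (a) then follows from Theorem 1.

For the lower bounds take $\sigma=1$ and $\beta_2=\dots=\beta_p=0$. Put $V_0=|X_1|^{-2}=\{1+o_P(1)\}/N$. The submodel without random effects gives $R(\mathcal D)\ge V_0$, which suffices if $k^2\log q/m\to0$. Arguing along subsequences, we may therefore assume that Lemma 2 applies.

By a shift and a change of sign, Lemma 2 gives, for every real $t$, two priors with $\beta_1=t+\tau$ and $\beta_1=t-\tau$. Under both, the law of $Y$ is within $o_P(1)$ of $N(tX_1,I_N)$, uniformly in $t$. Write $E_t$ for expectation under the latter law.

Fix $A>0$ and restrict attention to $|t|\le A\sqrt{V_0}$. Clipping an estimate at $\pm(A\sqrt{V_0}+\tau)$ does not increase its risk under these priors, and bounds the loss by $4(A\sqrt{V_0}+\tau)^2$. The average of $(\tilde\beta_1-t-\tau)^2$ and $(\tilde\beta_1-t+\tau)^2$ is $(\tilde\beta_1-t)^2+\tau^2$. Hence
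$$R(\mathcal D)\ge\inf_{\tilde\beta_1}\sup_{|t|\le A\sqrt{V_0}}E_t(\tilde\beta_1-t)^2+\tau^2-o_P(V_0+\tau^2).$$
The van Trees inequality with a squared cosine prior (Gill and Levit 1995) bounds the first term below by $V_0/(1+\pi^2/A^2)$.

Letting $A\to\infty$ with $\alpha=1/20$ proves (b). Under the assumptions of (c), we may also let $\alpha\uparrow1$. Together with (a), this proves (c). □

***Proof of Proposition 1*** (a) Almost surely, the first $2k$ columns of every $z_i$ span $\mathbb R^m$. Thus $x_{i1}=z_i(b_i'-b_i)$, with $b_i$ supported on $\{1,\dots,k\}$ and $b_i'$ on $\{k+1,\dots,2k\}$. For every $t$, the value $\beta_1=t$ with effects $tb_i$ gives the same law as $\beta_1=0$ with effects $tb_i'$.

(b) Here $y_i=n^{-1/4}\Pi_{i1}x_i+\varepsilon_i$. Let $\check\beta_j$ and $\mathrm{RSS}_j$ be the estimate and the residual sum of squares for the support $\{j\}$. For $j\ne1$, the law of large numbers gives
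$$n^{1/4}\check\beta_j\xrightarrow{P}\frac{E\,\mathrm{tr}\{(I-\Pi_{1j})\Pi_{11}\}}{m-1}=\frac1m .$$
We have $\mathrm{RSS}_1=\sum_i|(I-\Pi_{i1})\varepsilon_i|^2+O_P(1)$. Evaluating the second model at $\beta=0$ gives
$$\mathrm{RSS}_2\le\sum_i|(I-\Pi_{i2})\varepsilon_i|^2+\{1+o_P(1)\}\sqrt n .$$
The variables $|\Pi_{i2}\varepsilon_i|^2-|\Pi_{i1}\varepsilon_i|^2$ are i.i.d., centred and nondegenerate. By the central limit theorem, $\liminf P(\mathrm{RSS}_2<\mathrm{RSS}_1)>0$. On this event the selected index is not 1, and the claim follows. □

***Proof of Theorem 3*** (a) In the normal case let $\bar\varepsilon=\varepsilon$. Otherwise let $\bar\varepsilon$ be $\varepsilon$ with the entries exceeding $\sigma N^{1/4}$ in absolute value set to zero. The finite fourth moment gives $P(\bar\varepsilon\ne\varepsilon)\to0$, and each entry of $\bar\varepsilon$ has mean $O(\sigma N^{-3/4})$. In both cases, for fixed $v\in\mathbb R^N$ and $t\ge1$, the normal tail bound or Bernstein's inequality gives
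$$P\{|v^\top\bar\varepsilon|>C\sigma(|v|\sqrt t+\kappa\|v\|_\infty t)\}\le2e^{-t}.$$

Apply this to the three kinds of vector in (5):

- to $a_S$, with $t=2\log p$;
- to each $a_{S\cup U}-a_S$, with $t=H_1+2\log p$;
- to each $a_{(A,T)}-a_T$, with $t=2H$.

Their sup norms are at most $\delta_3$, $2\delta_3$ and $\delta_2$ respectively. Also $\delta_1\le2V$. The total failure probability, over all $p$ coordinates, tends to zero. Outside this event each coordinate satisfies
$$|\hat\beta_l-\beta_l|\le C\sigma(V\sqrt{\log p}+B),$$
where $V$ and $B$ belong to that coordinate. By Lemma 1 and the choice (4) with $\eta=\log p$, the right side is at most $C_0\sigma r_n$.

(b) Take $\sigma=1$ and argue along subsequences. Suppose first that $\log p\ge k^2\log q/m$. Consider the $p$ parameters with no random effects and one nonzero coefficient, equal to $c_0r_n$. When $\max_l|X_l|^2\le2N$, each law has Kullback–Leibler divergence at most $2c_0^2\log p$ from $N(0,I_N)$. Fano's inequality gives the claim for small $c_0$.

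Suppose next that $\log p<k^2\log q/m$. Lemma 2 with $\alpha=1/20$ gives $\tau^2\ge r_n^2/20$. It shows that the supports $\{1\}$ and $\emptyset$ cannot be distinguished with a sum of error probabilities below $1-o_P(1)$. □

***Proof of Theorem 4*** For a path $\pi$ of length $t$, define
$$\theta(\pi)=\sum_i\omega_i(\pi)\theta_{ij_t},\qquad\epsilon(\pi)=\sum_i\omega_i(\pi)u_{ij_t}^\top\varepsilon_i .$$
Since $u_{ij}^\top y_i=\theta_{ij}+\sum_l\Gamma_{i,jl}\theta_{il}+u_{ij}^\top\varepsilon_i$, we have the identity
$$\sum_i\omega_i(\pi)u_{ij_t}^\top y_i=\theta(\pi)+\sum_j\theta(\pi,j)+\epsilon(\pi). \tag{9}$$
The $\theta_i$ share a support of size at most $k_*$, so at most $k_*$ of the terms $\theta(\pi,j)$ are nonzero.

We have $|\omega_i(\pi)|\le\mu^t/n$. By (C5), each of the inequalities
$$|u_{ij}^\top\varepsilon_i|\le\lambda,\qquad|\epsilon(\pi)|\le\lambda\mu^t/\sqrt n\quad(t<\ell)$$
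fails with probability at most $2e^{-(\ell+2)L}$. There are at most $nd+\ell d^\ell$ of them, so all hold with probability tending to one. This event does not involve the parameters, and we work on it.

Put $\varphi=2k_*\mu$. Then $\varphi\le Cm^{-\zeta}\le1/2$ for large $m$. The true $\theta_i$ is feasible in Step 1. Hence $\Delta=\hat\theta_i-\theta_i$ satisfies $\|\Delta\|_1\le2k_*\|\Delta\|_\infty$ and $\|\Delta\|_\infty\le2\lambda+\mu\|\Delta\|_1$. This gives $\|\Delta\|_\infty\le4\lambda$, so $|\tilde\theta(\pi)-\theta(\pi)|\le e_\ell$ for paths of length $\ell$.

Suppose that the error is at most $e_{t+1}$ for all paths of length $t+1$. After thresholding, the estimate of $\theta(\pi,j)$ is zero if $\theta(\pi,j)=0$, and has error at most $2e_{t+1}$ otherwise. By (9), every path of length $t$ satisfies
$$|\tilde\theta(\pi)-\theta(\pi)-\epsilon(\pi)|\le2k_*e_{t+1}.$$
Its error is therefore at most $e_t$, which continues the induction.

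At $t=0$ we have $\theta(l)=\beta_l$ for $l\le p$. Solving the recursion for the thresholds gives
$$2k_*e_1\le\frac{\varphi\lambda}{\sqrt n}\big(2+4\sqrt n\,\varphi^{\ell-1}\big)\le\frac{C\sigma k_*L}{\sqrt{mN}}\le\frac{C\sigma m^{-\zeta}}{\sqrt N}.$$
The procedure solves $nd$ convex quadratic programs and $n$ linear programs, and uses $O(Nd^{\ell+1})$ further operations. □

***Proof of Theorem 5*** We use the Gaussian rejection kernel of Brennan et al. (2018), which develops a construction of Ma and Wu (2015). For $\rho=c_1/\sqrt{\log q}$, with $c_1$ a small absolute constant, it is a randomized polynomial-time map from a bit to a real number. It sends a fair bit to $N(0,1)$ and the bit 1 to $N(\rho,1)$, each up to total variation $O(q^{-3})$.

Apply this map to the edge indicators of the graph. Up to total variation $o(1)$, the output $g$, indexed by the pairs $j<j'$, has law $N(0,I)$ if no clique is planted. If a clique is planted on $S$, its law is $N(\rho\mathbf 1_S,I)$, where $\mathbf 1_S$ indicates the pairs inside $S$.

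Draw a standard normal design independently. Let $F$ be the $N\times\binom q2$ matrix whose column $(j,j')$ has blocks $M_{ij}M_{ij'}x_i$. For two distinct pairs, some index occurs in only one of them. So (7) gives $EF^\top F=nm(m-1)^2I$, and shows that each entry of $F^\top F$ has variance at most $Cnm^6$. The Frobenius norm of $F^\top F-EF^\top F$ is therefore $O_P(q^2\sqrt n\,m^3)=o_P(nm^3)$. With probability tending to one, $F_0=F/\sqrt{2nm^3}$ has operator norm less than one.

On this event, generate
$$Y=F_0g+g',\qquad g'\sim N(0,I_N-F_0F_0^\top),$$
with $g'$ independent of $g$ given the design. Without a clique, $Y\sim N(0,I_N)$, which is model (1) with $\beta=0$. With a clique, $Y\sim N(\rho F_0\mathbf 1_S,I_N)$. Now
$$M_{ij}M_{ij'}x_i=x_i-m\Pi_{ij'}x_i+m\Pi_{ij}M_{ij'}x_i,$$
which is $x_i$ plus a vector in the span of $z_{ij}$ and $z_{ij'}$. So $Y$ follows model (1) with random effects supported on $S$ and
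$$\beta=\beta^*=\frac{\rho\binom k2}{\sqrt{2nm^3}}\ge\frac{3c\,k^2}{m\sqrt{N\log q}}$$
for a suitable $c>0$.

If an estimate had the property in the theorem, the test that rejects when $\tilde\beta>\beta^*/2$ would have each error probability at most $1/10+o(1)$. It would run in time polynomial in $q$, contradicting the hypothesis. □
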